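\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Sampling Random Signals with a Correlated Clock: a Three-Eighths Theorem and the High-SNR Law for Autoregressive Jitter}
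\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary Gaussian signal with flat spectrum is sampled at the Nyquist rate, at known instants \(n+\xi_n\), in white Gaussian noise of level \(\eps\). We study the optimal mean-square reconstruction error when the jitter \(\xi\) is stationary and arbitrarily correlated. We show that Kadec's constant \(1/4\) is replaced by \(3/8\): the error is \(O(\eps^2)\) whenever \(|\xi_n|\le 3/8\). For every \(D>3/8\), the worst error over jitters bounded by \(D\), with instants separated by a fixed \(\delta\in(0,1)\), has exact order \(\eps^{1/(4D-1)}\). These results rest on a deterministic extension of Kadec's theorem, which gives the worst-case order of every singular value of the jittered sinc matrix for separated instants and every \(D>1/4\). For Gaussian AR(1) jitter with variance \(\sigma_\xi^2\) and coefficient \(\varphi\in[0,1)\), the error is \(\eps\exp((\kappa+o(1))(\log\log\eps^{-1})^{3/2})\) as \(\eps\to0\), where \(\kappa=\frac{4\sqrt2}{3}\sigma_\xi\sqrt{(1+\varphi)/(1-\varphi)}\).
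\end{abstract}

\end{frontmatter}

\section{Introduction}

An analog-to-digital converter is designed to read a signal at equally spaced times. In units of the sampling interval, its clock actually delivers the instants
\[
t_n=n+\xi_n,\qquad n\in\Z,
\]
where \(\xi\) is the jitter. If the signal \(s\) has spectrum in \([-1/2,1/2]\), the values \(s(t_n)\) are obtained from the ideal samples \(s(k)\) through the bi-infinite matrix
\[
\bA=\bigl(\sinc(t_n-k)\bigr)_{n,k\in\Z},\qquad \sinc x=\frac{\sin\pi x}{\pi x}.
\]
Compensating a known jitter amounts to inverting \(\bA\), and the inversion amplifies any noise in the samples. The classical guarantee is the following.

\begin{theorem}[Kadec \cite{kadec}; see also \cite{young}]\label{thm:kadec}
If \(\sup_n|\xi_n|<1/4\), then \(\bA\) is bounded and boundedly invertible on \(\ell^2(\Z)\). The constant \(1/4\) cannot be increased.
\end{theorem}

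Physical jitter is random and correlated. Gerosa and Eriksson \cite{GE} studied the stationary Gaussian AR(1) model
\begin{equation}\label{eq:ar}
\xi_{n+1}=\varphi\,\xi_n+\sigma_\xi\sqrt{1-\varphi^2}\;g_{n+1},
\end{equation}
with independent standard Gaussian \(g_n\). They proved that its instants almost surely do not form a stable sampling set. Their counterexamples are signals tailored to rare patterns of the clock, and they ask whether a stationary random signal is sampled stably. We address this question in the mean-square sense, both for \eqref{eq:ar} and for general stationary jitter.

\subsection{Basic definitions}

We write \(\mathrm{PW}\) for the space of continuous functions in \(L^2(\mathbb R)\) with spectrum in \([-1/2,1/2]\), the Fourier kernel being \(e^{-2\pi i\omega t}\).

\begin{definition}[Clocks]
A \emph{clock} is a strictly stationary real process \(\{\xi_n\}_{n\in\Z}\). For \(D>0\) and \(0<\delta<1\), the class \(\cJ(D,\delta)\) consists of the sequences with
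\[
|\xi_n|\le D\quad\text{for all }n,\qquad |t_m-t_n|\ge\delta\quad\text{for all }m\ne n.
\]
The class \(\cJ_N(D,\delta)\) consists of those that also vanish for \(|n|>N\). A clock belongs to \(\cJ(D,\delta)\) if almost all its paths do.
\end{definition}

For \(D<1/2\) the separation is automatic, with \(\delta=1-2D\).

\begin{definition}[Reconstruction error]
Let \(s(t)=\sum_k s(k)\sinc(t-k)\) with independent standard Gaussian \(s(k)\). This is the stationary Gaussian signal of unit power with flat spectrum on \([-1/2,1/2]\). Let \(y_n=s(t_n)+\eps w_n\), where \(w\) is standard white Gaussian noise and \(s,w,\xi\) are independent. The \emph{reconstruction error} of the clock is
\[
\cE(\eps)\coloneqq\E\Bigl[\bigl(s(0)-\E[s(0)\mid y,\xi]\bigr)^2\Bigr].
\]
\end{definition}

Thus the instants are known to the receiver, and the signal-to-noise ratio (SNR) is \(\eps^{-2}\). Without jitter, \(\cE(\eps)=\eps^2/(1+\eps^2)\).

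\begin{definition}[Mean-square stability]
A clock is \emph{mean-square stable} if \(\cE(\eps)\le K\eps^2\) for some \(K\) and all \(\eps>0\).
\end{definition}

In \cite{GE} the question is phrased as a comparison between signal power and sample power. For a signal independent of the clock, these have the same expectation for every clock, even one from which recovery is impossible. We therefore use the property that a stable sampling inequality is meant to guarantee, namely an error proportional to the noise.

\subsection{Symbols and notations}

We put \(M=2N+1\), and \(\bA^{(N)}\) is the section of \(\bA\) with \(|n|,|k|\le N\). Singular values are listed in \emph{increasing} order, \(\sigma_1\le\dots\le\sigma_M\), and refer to \(\bA^{(N)}\) unless another matrix is indicated. We write \(\|\mathbf X\|_p=(\sum_k\sigma_k(\mathbf X)^p)^{1/p}\), and \(\|\mathbf X\|_{\rm op}\) is the operator norm. For \(0<p\le1\), the quantity \(\|\cdot\|_p^p\) is subadditive \cite{mccarthy}. The positive constants \(c,C\) may change from line to line. They depend only on \((D,\delta)\) in Sections~\ref{sec:finite} and~\ref{sec:bounded}, and only on \((\sigma_\xi,\varphi)\) in Section~\ref{sec:ar}. The notation \(a\asymp b\) means \(cb\le a\le Cb\).

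\subsection{Motivations}

Sampling sets built from independent random variables are treated in \cite{BG,CL,SU}. For independent jitter and trigonometric polynomials, the mean-square error is analyzed in \cite{NCV} and, more recently, in \cite{XS}. These works do not cover a clock that can run late for a long stretch and then early for another. As we shall see, such stretches decide the stability of bounded jitter.

Deterministic work beyond Kadec's constant has concentrated on extreme singular values and Lebesgue constants. For trigonometric interpolation with \(1/4<D<1/2\), Austin and Trefethen \cite{AT} conjectured that the \(2\)-norm Lebesgue constant is of order at most \(M^{4D-1}\); see \cite{YT}, and \cite{CLZ} for recent estimates of the smallest singular value. A bound on that one value cannot decide mean-square stability, which depends on \emph{how many} singular values are small. We are not aware of earlier sharp results on this count.

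Several of our tools are classical. Describing the inverse as a weighted Hilbert transform, and relating the weight to an analytic function of bounded argument, comes from the work of Hru\v{s}\v{c}\"ev, Nikol'skii and Pavlov \cite{HNP}; see also \cite{LS}. We use Kolmogorov's weak-type argument, and the block expansion of the Cauchy kernel familiar from fast multipole methods \cite{DR}. Our extremal patterns are finite versions of the examples that show \(1/4\) to be sharp \cite{levinson,young}. The main new step is Lemma~\ref{lem:pack}, which controls the weight on all scales at once in the range where the Muckenhoupt condition can fail.

\subsection{Contributions}

\begin{itemize}
\item For \(D>1/4\) and \(\xi\in\cJ_N(D,\delta)\), we prove \(\sum_k\sigma_k^{-1/(4D-1)}\le CM\) (Theorem~\ref{thm:schatten}). The worst value of \(\sigma_k\) over this class has order \((k/M)^{4D-1}\) for every \(k\) (Theorem~\ref{thm:profile}). For \(D<1/2\), the first bound also holds for nonuniform Fourier matrices (Corollary~\ref{cor:fourier}).
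\item We prove that every clock bounded by \(3/8\) is mean-square stable, endpoint included, and that \(3/8\) cannot be increased. For \(D>3/8\), the worst error over clocks in \(\cJ(D,\delta)\) has order \(\eps^{1/(4D-1)}\) (Theorem~\ref{thm:38}).
\item For the clock \eqref{eq:ar} with \(0\le\varphi<1\), we find the high-SNR law of the error, with the exact constant in the second-order term of \(\log\cE\) (Theorem~\ref{thm:ar}). This clock permits exact recovery from noiseless samples, but it is not mean-square stable.
\end{itemize}

\section{Finite-dimensional analysis beyond Kadec's constant}\label{sec:finite}

In this section \(\xi\) is deterministic and vanishes for \(|n|>N\), and the points \(t_n\), \(n\in\Z\), are distinct. For \(|j|\le N\) set
\[
G(z)\coloneqq\sin(\pi z)\prod_{|n|\le N}\frac{z-t_n}{z-n},\qquad
S_j\coloneqq\prod_{n\in\Z\setminus\{j\}}\Bigl(1+\frac1{(t_j-t_n)^2}\Bigr)^{1/2}.
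\]

\begin{lemma}\label{lem:inv}
The matrix \(\bA^{(N)}\) is invertible, and its inverse \(\bR\) has entries
\begin{equation}\label{eq:cauchy}
R_{kj}=\frac{G(k)}{G'(t_j)(k-t_j)},
\end{equation}
understood by continuity if \(k=t_j\). Moreover, \(|G(k)|\le|G(k+i)|\), \(|G'(t_j)|=|G(t_j+i)|/S_j\), and
\begin{equation}\label{eq:entry}
|R_{kj}|=S_j\,\frac{|G(k+i)|}{|G(t_j+i)|\,|k+i-t_j|}\prod_{n\ne j}\frac{|k-t_n|}{|k+i-t_n|}.
\end{equation}
\end{lemma}

\begin{proof}
The function \(L_j(z)=G(z)/(G'(t_j)(z-t_j))\) belongs to \(\mathrm{PW}\) and vanishes at the integers \(|k|>N\). Hence \(L_j=\sum_{|k|\le N}L_j(k)\sinc(\cdot-k)\). It equals \(1\) at \(t_j\) and \(0\) at the other instants, which gives \eqref{eq:cauchy}. The product formula for the sine gives, for real \(x\),
\[
|G(x)|=|G(x+i)|\prod_{n\in\Z}\frac{|x-t_n|}{|x+i-t_n|}.
\]
The remaining claims follow.
\end{proof}

For the rest of the section let \(D>1/4\) and \(\xi\in\cJ_N(D,\delta)\), and put
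\[
\gamma\coloneqq4D>1,\qquad p\coloneqq\frac1{\gamma-1}.
\]
Separation gives \(1\le S_j\le C\). Let \(\xi(u)\) be the step function equal to \(\xi_n\) on \([n-\frac12,n+\frac12)\). For \(\im z>0\) define
\[
\Phi(z)\coloneqq\int_{\mathbb R}\frac{\xi(u)}{u-z}\,du,\qquad F(z)\coloneqq e^{\Phi(z)/(2D)}.
\]
Since \(\im\Phi/\pi\) is the Poisson integral of \(\xi\), we have \(|\im\Phi|<\pi D\). So \(F\) and \(1/F\) have positive real part, and the Schwarz--Pick lemma yields
\begin{equation}\label{eq:pick}
\bigl|\nabla\log|F(z)|\bigr|\le1/\im z .
\end{equation}
For \(z=x+i\), Taylor's formula gives
\[
\log\frac{|z-t_n|}{|z-n|}=\re\int_{n-1/2}^{n+1/2}\frac{\xi_n\,du}{u-z}+O\Bigl(\frac1{1+(x-n)^2}\Bigr).
\]
Summing over \(n\) and using \(|\sin\pi(x+i)|\asymp1\), we obtain
\begin{equation}\label{eq:GF}
|G(x+i)|\asymp e^{\re\Phi(x+i)}=|F(x+i)|^{\gamma/2},\qquad x\in\mathbb R.
\end{equation}

Let \(L_0\ge2\) be the least power of two with \(L_0\ge4D\). Choose a block \(I_0\) of consecutive integers containing \(\{-N,\dots,N\}\), whose length is the least power of two that is at least \(\max(M,L_0)\). The \emph{dyadic blocks} are \(I_0\) and the blocks obtained from it by repeated halving. For a dyadic block \(I\) with center \(c_I\), put
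\[
z_I\coloneqq c_I+2i|I|,\qquad
u_I^\pm\coloneqq\frac1{|I|^\gamma}\sum_{k\in I}\Bigl|\frac{F(k+i)}{F(z_I)}\Bigr|^{\pm\gamma}.
\]
The next lemma says that these numbers are bounded, and that they cannot be close to their bound at most places on many scales.

\begin{lemma}\label{lem:pack}
Let \(q=\min(1,p)\). Then \(u_I^\pm\le C\) for every dyadic block, and
\[
\sum_I|I|\,(u_I^\pm)^q\le CM .
\]
\end{lemma}

\begin{proof}
Let \(H\) be \(F\) or \(1/F\), and write \(u_I\) for the corresponding numbers. For \(a>0\), the harmonic function
\[
\re\frac{H}{H+a}=\frac12+\frac{|H|^2-a^2}{2|H+a|^2}
\]
is positive and bounded. It is at least \(1/2\) where \(|H|\ge a\), and at most \(|H(z_I)|/a\) at \(z_I\). Represent it at \(z_I\) by its Poisson integral over the line \(\im z=1\). The Poisson kernel is at least \(c/|I|\) on the unit segments centered at \(k+i\), \(k\in I\). By \eqref{eq:pick}, \(|H|\) varies by a bounded factor on each of them. Therefore
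\[
\#\{k\in I:|H(k+i)|>b\,|H(z_I)|\}\le C|I|/b,\qquad b>0.
\]
Again by \eqref{eq:pick}, this set is empty for \(b>C|I|\). Since \(\gamma>1\),
\[
|I|^\gamma u_I\le\int_0^{C|I|}\gamma b^{\gamma-1}\frac{C|I|}{b}\,db\le C|I|^\gamma,
\]
which is the first claim.

Both \(\gamma\) and \(\gamma p\) exceed \(1\). We can thus fix \(\eta>0\) such that \(\rho\coloneqq2^{1-\gamma q}e^{\gamma q\eta}<1\). Call a block \(I\) with \(|I|\ge2\) \emph{rough} if \(\bigl|\log|F(z_J)/F(z_I)|\bigr|>\eta\) for one of its halves \(J\). If \(I\) is not rough and has halves \(J,J'\), then \(u_I\le2^{-\gamma}e^{\gamma\eta}(u_J+u_{J'})\). As \(q\le1\), this gives
\[
|I|u_I^q\le\rho\,\bigl(|J|u_J^q+|J'|u_{J'}^q\bigr).
\]
For rough blocks and singletons we use \(u_I\le C\). Summing over all blocks,
\begin{equation}\label{eq:rec}
(1-\rho)\sum_I|I|u_I^q\le C|I_0|+C\sum_{I\text{ rough}}|I| .
\end{equation}

If \(I\) is rough, then \(|\Phi'|\ge c/|I|\) at some point of a segment \([z_J,z_I]\). By subharmonicity, the integral of \(|\Phi'(z)|^2\im z\) over the disc of radius \(|I|/2\) about that point is at least \(c|I|\). The center lies above \(I\), at a height between \(|I|\) and \(2|I|\), so these discs have bounded overlap. Plancherel's theorem now gives
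\[
\sum_{I\text{ rough}}|I|\le C\iint_{y>0}|\Phi'(x+iy)|^2\,y\,dx\,dy\le C\int_{\mathbb R}\xi(u)^2\,du\le CM .
\]
Since \(|I_0|\le CM\), the second claim follows from \eqref{eq:rec}.
\end{proof}

We can now extend Theorem~\ref{thm:kadec} past the constant \(1/4\).

\begin{theorem}\label{thm:schatten}
Let \(D>1/4\) and \(0<\delta<1\). There is \(C=C(D,\delta)\) such that, for every \(N\) and every \(\xi\in\cJ_N(D,\delta)\),
\[
\sum_{k=1}^{M}\sigma_k\bigl(\bA^{(N)}\bigr)^{-1/(4D-1)}\le CM .
\]
\end{theorem}

\begin{proof}
We must show that \(\|\bR\|_p^p\le CM\). Extend \(\bR\) by zeros to \(I_0\times I_0\). Let \(\bR_0\) keep the entries \((k,j)\) whose dyadic blocks of length \(L_0\) are equal or adjacent. It is a band matrix, and its entries are bounded by \eqref{eq:entry}, \eqref{eq:pick} and \eqref{eq:GF}. Hence \(\|\bR_0\|_{\rm op}\le C\) and \(\|\bR_0\|_q^q\le CM\).

Every other entry lies in exactly one product \(I\times J\), where \(I\) and \(J\) are distinct, non-adjacent dyadic blocks of equal length at least \(L_0\), with adjacent parents. A block has at most three such partners. Let \(\bR_{IJ}\) keep the entries in \(I\times J\). For these entries, \(|k-c_J|\ge3|I|/2\) and \(|t_j-c_J|\le|I|/2+D\le3|I|/4\). We may therefore expand
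\[
\frac1{k-t_j}=\sum_{r\ge0}\frac{(t_j-c_J)^r}{(k-c_J)^{r+1}} .
\]
By Lemma~\ref{lem:inv}, \eqref{eq:pick} and \eqref{eq:GF},
\[
|G(k)|^2\le C|F(k+i)|^\gamma,\quad |G'(t_j)|^{-2}\le C|F(j+i)|^{-\gamma},\quad |F(z_I)|\asymp|F(z_J)|.
\]
So \eqref{eq:cauchy} expresses \(\bR_{IJ}\) as a sum of matrices of rank at most one, the \(r\)-th having norm at most \(C2^{-r}|I|^{\gamma-1}(u_I^+u_J^-)^{1/2}\). Put \(\beta_{IJ}=\max(u_I^+,u_J^-)\). With Lemma~\ref{lem:pack} we obtain
\begin{equation}\label{eq:blocks}
\|\bR_{IJ}\|_q\le C|I|^{1/p}\beta_{IJ},\qquad\beta_{IJ}\le C,\qquad\sum_{I,J}|I|\,\beta_{IJ}^q\le CM .
\end{equation}

If \(p\le1\), then \(q=p\), and the theorem follows from \eqref{eq:blocks} by subadditivity.

Let \(p>1\), so that \(q=1\). For \(m\ge1\), let \(\bR_m\) be the sum of the \(\bR_{IJ}\) with \(|I|=2^m\). From \eqref{eq:blocks} and the bounds on \(\bR_0\),
\[
\|\bR_m\|_{\rm op}\le C2^{m/p},\qquad\sum_{m\ge0}2^{m(p-1)/p}\|\bR_m\|_1\le CM .
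\]
For \(b>0\), the sum of the \(\bR_m\) with \(2^{m/p}\le b\) has operator norm at most \(C_0b\). Weyl's inequality then gives
\[
\sum_k\bigl(\sigma_k(\bR)-C_0b\bigr)_+\le\sum_{m:\,2^{m/p}>b}\|\bR_m\|_1 .
\]
Multiply by \(b^{p-2}\) and integrate over \(b>0\). The left side becomes \(c\|\bR\|_p^p\). The right side becomes \((p-1)^{-1}\sum_m2^{m(p-1)/p}\|\bR_m\|_1\), which is at most \(CM\).
\end{proof}

\subsection{Sharpness}

For an integer \(\ell\ge2\), the \emph{\(\ell\)-word} is the string of length \(3\ell\) with entries
\[
(-1)^{1+\lfloor n/\ell\rfloor}\min\{D,\,(1-\delta)\dist(n,\ell\Z)\},\qquad0\le n<3\ell .
\]
It describes a clock that runs early, then late, then early again. Any concatenation of words and zeros satisfies \(|\xi_{n+1}-\xi_n|\le1-\delta\). Its instants are therefore increasing, and it belongs to \(\cJ(D,\delta)\).

\begin{lemma}\label{lem:words}
Let \(\xi\in\cJ_N(D,\delta)\) be a concatenation of words and zeros that contains \(r\ge1\) copies of the \(\ell\)-word. Then \(\sigma_{\lceil r/2\rceil}^{-p}\ge c\,\ell^2r/M\).
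\end{lemma}

\begin{proof}
Consider one copy, translated so that it starts at \(0\). With \(\psi(u)=u/(1+u^2)\),
\[
\re\Phi(\ell+i)-\re\Phi(2\ell+i)=\int\xi(u)\bigl[\psi(u-\ell)-\psi(u-2\ell)\bigr]du .
\]
On \([0,3\ell]\), apart from a set of bounded measure, \(\xi\) equals \(-D,D,-D\) on the three thirds. So each of the regions \(|u-\ell|\le\ell/2\) and \(|u-2\ell|\le\ell/2\) contributes \(2D\log\ell+O(1)\). Elsewhere the bracket is \(O(\ell/(\ell^2+u^2))\), and the contribution is \(O(1)\).

Take \(k=\ell+1\) and \(j=2\ell\). Then \(t_j=2\ell\), and \(k\) has distance \(\min(D,1-\delta)\) from the set of instants. The product in \eqref{eq:entry} is thus at least \(c\). By \eqref{eq:pick} and \eqref{eq:GF}, \(|R_{kj}|\ge c\ell^{4D-1}=c\ell^{1/p}\).

Choose such a row and column in each copy. By \eqref{eq:cauchy} and Cauchy's determinant formula, the resulting \(r\times r\) minor equals, in modulus, the product of its diagonal entries times
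\[
\prod_{\text{pairs of copies}}\frac{d^2}{d^2-(\ell-1)^2}\ge1,
\]
where \(d\ge3\ell\) is the distance between the starting points of the two copies. A minor of order \(r\) is at most the product of the \(r\) largest singular values. Hence
\[
\prod_{k\le r}\sigma_k^{-p}\ge(c\ell)^r .
\]
Let \(h=\lceil r/2\rceil\). Theorem~\ref{thm:schatten} gives \(\sigma_k^{-p}\le CM/k\). Since \(r^{h-1}/(h-1)!\le e^r\), the factors with \(k<h\) have product at most \(C^r(M/r)^{h-1}\). Each remaining factor is at most \(\sigma_h^{-p}\), so
\[
\bigl(\sigma_h^{-p}/\ell\bigr)^{r-h+1}\ge c^r(r\ell/M)^{h-1}.
\]
The claim follows because \(r\ell\le M\) and \(r-h+1\ge\max(h-1,r/2)\).
\end{proof}

\begin{theorem}\label{thm:profile}
Let \(D>1/4\) and \(0<\delta<1\). Uniformly in \(N\) and in \(1\le k\le M\),
\[
\min_{\xi\in\cJ_N(D,\delta)}\sigma_k\bigl(\bA^{(N)}\bigr)\asymp(k/M)^{4D-1}.
\]
\end{theorem}

\begin{proof}
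The lower bound is \(k\sigma_k^{-p}\le CM\), from Theorem~\ref{thm:schatten}. For the upper bound with \(k\le M/12\), apply Lemma~\ref{lem:words} with \(r=2k\) and \(\ell=\lfloor M/(6k)\rfloor\). For \(k>M/12\), take \(\xi=0\).
\end{proof}

In particular, the case \(k=1\) shows that the exponent \(1/(4D-1)\) in Theorem~\ref{thm:schatten} cannot be increased.

\section{Mean-square stability and the constant three-eighths}\label{sec:bounded}

We now return to random clocks. Put
\[
e_N(\eps)\coloneqq\frac1M\tr\bigl(\mathbf I+\eps^{-2}(\bA^{(N)})^t\bA^{(N)}\bigr)^{-1}=\frac1M\sum_{k=1}^M\frac{\eps^2}{\sigma_k^2+\eps^2}.
\]
Deleting \(r\) rows of \(\bA^{(N)}\) adds to the inverse a positive semidefinite matrix of rank at most \(r\) and norm at most \(1\). Consequently,
\begin{equation}\label{eq:rank}
\text{changing \(r\) rows changes \(e_N(\eps)\) by at most \(r/M\).}
\end{equation}

\begin{lemma}\label{lem:limit}
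For every clock and every \(\eps>0\), \(\cE(\eps)=\lim_{N\to\infty}\E[e_N(\eps)]\).
\end{lemma}

\begin{proof}
Let \(\bA_K\) be \(\bA\) with the rows for which \(|\xi_n|>K\) replaced by zeros. The Plancherel--P\'olya inequality
\[
\sum_n\sup_{|x-n|\le K}|f(x)|^2\le C_K\|f\|_2^2,\qquad f\in\mathrm{PW},
\]
bounds \(\|\bA_K\|_{\rm op}\) by a deterministic constant. The sections of \(\bA_K\), and their transposes, converge strongly as both ends of the window go to infinity. By stationarity, a diagonal entry at position \(k\) for the window \([-N,N]\) has the law of the entry at \(0\) for the window \([-N-k,N-k]\). Bounded convergence thus gives, for every continuous \(g\),
\begin{equation}\label{eq:ids}
\frac1M\E\tr g\bigl((\bA_K^{(N)})^t\bA_K^{(N)}\bigr)\longrightarrow\E\bigl[g(\bA_K^t\bA_K)_{00}\bigr].
\end{equation}
Take \(g(x)=\eps^2/(x+\eps^2)\). By the formula for a Gaussian conditional covariance, the right side is the optimal error when only the samples with \(|\xi_n|\le K\) are used. By martingale convergence it tends to \(\cE(\eps)\) as \(K\to\infty\). By \eqref{eq:rank}, the left side differs from \(\E[e_N(\eps)]\) by at most \(\PP(|\xi_0|>K)\). Letting \(K\to\infty\) completes the proof.
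\end{proof}

\begin{theorem}\label{thm:38}
\textup{(i)} There is an absolute constant \(C\) such that, for every clock and every \(\eps>0\),
\[
\cE(\eps)\le C\eps^2+\PP(|\xi_0|>3/8).
\]
In particular, every clock bounded by \(3/8\) is mean-square stable.

\textup{(ii)} Let \(D>3/8\) and \(0<\delta<1\). For \(0<\eps\le1/2\),
\[
\sup_{\text{clocks in }\cJ(D,\delta)}\cE(\eps)\asymp\eps^{1/(4D-1)}.
\]

\textup{(iii)} For the same \(D\) and \(\delta\), there is an ergodic clock in \(\cJ(D,\delta)\) with
\[
\cE(\eps)\ge c\,\eps^{1/(4D-1)}\bigl(\log(1/\eps)\bigr)^{-4}
\]
for all small \(\eps\). This clock is not mean-square stable.
\end{theorem}

\begin{proof}
(i) Replace \(\xi_n\) by \(0\) whenever \(|\xi_n|>3/8\) or \(|n|>N\). The new sequence lies in \(\cJ_N(3/8,1/4)\). For this class the exponent in Theorem~\ref{thm:schatten} is \(2\), so the new matrix has \(e_N(\eps)\le C\eps^2\). Now apply \eqref{eq:rank} and Lemma~\ref{lem:limit}.

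(ii) Here \(p=1/(4D-1)<2\). Given a path in \(\cJ(D,\delta)\), set \(\xi_n=0\) for \(|n|>N\). This may spoil the separation near the ends. If some \(t_j\) with \(|j|\le N\) lies within \(\delta/8\) of an integer outside \([-N,N]\), move it by \(\delta/4\) towards \(j\). At most \(C\) rows change, and the new sequence lies in \(\cJ_N(D,\delta/8)\). Since \(\eps^2/(\sigma^2+\eps^2)\le(\eps/\sigma)^p\), Theorem~\ref{thm:schatten} and \eqref{eq:rank} give \(e_N(\eps)\le C\eps^p+C/M\). The upper bound follows.

For the lower bound, repeat the \(\ell\)-word periodically and shift it by a uniformly distributed integer modulo \(3\ell\). This is a clock. Keep the complete words inside \([-N,N]\) and replace everything else by zeros; by \eqref{eq:rank}, this does not affect the limit of \(e_N\). There remain \(r\sim M/(3\ell)\) words. By Lemma~\ref{lem:words}, at least \(r/2\) singular values satisfy \(\sigma^{-p}\ge c\ell\). Choose \(\ell\asymp\eps^{-p}\) so large that they are at most \(\eps\). Each contributes at least \(1/(2M)\) to \(e_N(\eps)\), so \(\cE(\eps)\ge1/(12\ell)\ge c\eps^p\).

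(iii) Concatenate independent words, choosing \(\ell=2^m\), \(m\ge1\), with probability proportional to \(2^{-m}m^{-2}\). The mean length is finite, so this renewal sequence has a stationary version. That version is ergodic, being a factor of a tower over an i.i.d.\ sequence. The incomplete words at the ends of \([-N,N]\) have length \(o(N)\) in probability and may again be discarded. For \(\ell=2^m\), the number \(r\) of \(\ell\)-words satisfies \(r/M\to c/(\ell m^2)\) almost surely. Lemma~\ref{lem:words} then provides at least \(r/2\) singular values with \(\sigma^{-p}\ge c\ell/m^2\). Take the least \(m\) for which \(c\ell/m^2\ge\eps^{-p}\). Then \(m\asymp\log(1/\eps)\) and \(\ell\asymp m^2\eps^{-p}\), so \(\cE(\eps)\ge c/(\ell m^2)\ge c\eps^pm^{-4}\).
\end{proof}

\begin{remark}
The constant \(3/8\) is an effect of correlation. Suppose that the \(\xi_n\) are i.i.d., centered, and bounded by \(D\in(1/4,1/2)\). By \eqref{eq:entry}, \eqref{eq:pick} and \eqref{eq:GF},
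\[
|R_{kj}|^2\le C\,\frac{\exp\bigl(2\re\Phi(k+i)-2\re\Phi(j+i)\bigr)}{1+(k-j)^2}.
\]
The exponent is a linear form in \(\xi\) whose coefficients have bounded \(\ell^2\) norm. Hoeffding's lemma gives \(\E\|\bR\|_2^2\le CM\), so the clock is mean-square stable.
\end{remark}

Periodic clocks carry Theorem~\ref{thm:schatten} over to trigonometric interpolation.

\begin{corollary}\label{cor:fourier}
Let \(1/4<D<1/2\), let \(P\ge1\) be an integer, and let \(|t_j-j|\le D\) for \(0\le j<P\). Then \(\bV=P^{-1/2}(e^{2\pi imt_j/P})_{0\le j,m<P}\) satisfies
\[
\sum_{k=1}^P\sigma_k(\bV)^{-1/(4D-1)}\le C(D)\,P .
\]
\end{corollary}

\begin{proof}
Extend the instants by \(t_{j+P}=t_j+P\). For \(f\in\mathrm{PW}\) and \(\omega\in\Omega=[-\frac12,-\frac12+\frac1P)\), put \(\mathbf c(\omega)=(\hat f(\omega+m/P))_{0\le m<P}\). Parseval's identity on each progression \(t_j+P\Z\) gives
\[
\sum_n|f(t_n)|^2=\int_\Omega\|\bV\mathbf c(\omega)\|^2\,d\omega .
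\]
So \(\bA^t\bA\) acts on \(\mathbf c\) as multiplication by \(\bV^*\bV\). For \(f=\sinc(\cdot-k)\), the vector \(\mathbf c(\omega)\) is a unimodular multiple of \((e^{-2\pi imk/P})_m\). Hence \(\sum_{k=0}^{P-1}g(\bA^t\bA)_{kk}=\tr g(\bV^*\bV)\) for continuous \(g\).

Apply \eqref{eq:ids}, with \(K=D\), to the uniformly shifted periodic jitter and to \(g(x)=\min(x^{-p/2},b)\). Theorem~\ref{thm:schatten} yields \(\tr g(\bV^*\bV)\le CP\). Finally let \(b\to\infty\).
\end{proof}

The term \(k=1\) alone gives \(\|\bV^{-1}\|_{\rm op}\le CP^{4D-1}\), the order conjectured in \cite{AT}. We make no priority claim for that special case.

\section{The high-SNR law for autoregressive jitter}\label{sec:ar}

The instants of the Gaussian clock \eqref{eq:ar} are not separated, and near-collisions now determine the error. Let \(\sigma_\xi>0\) and \(0\le\varphi<1\). With \(\tau=(1+\varphi)/(1-\varphi)\), the cumulative correlation length of \cite{GE}, put
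\[
v\coloneqq\sigma_\xi^2\tau,\qquad
\kappa\coloneqq\max_{x\ge0}\Bigl(x-\frac{x^3}{24v}\Bigr)=\frac{4\sqrt2}{3}\,\sigma_\xi\sqrt\tau .
\]
The number \(v\) is the maximum of the spectral density, so every covariance matrix of the process is at most \(v\mathbf I\). For a given \(N\) we set \(\xi_n=0\) for \(|n|>N\), which leaves \(\bA^{(N)}\) unchanged. The instants are almost surely distinct, so Lemma~\ref{lem:inv} applies. Define
\[
X_m\coloneqq1+\sup_n\frac{|\xi_n|}{(1+|n-m|)^{1/4}},\qquad
H_m\coloneqq\sum_n\frac{(n-m)\,\xi_n}{1+(n-m)^2}.
\]
A union bound gives \(\PP(X_m>x)\le Ce^{-cx^2}\), and \(H_m\) is centered Gaussian with variance at most \(Cv\). Hence, uniformly in \(m\) and \(N\),
\begin{equation}\label{eq:mom}
\E\exp\bigl(b(X_m^{3/2}+|H_m|)\bigr)\le C_b\qquad\text{for every }b>0 .
\end{equation}

\begin{lemma}\label{lem:local}
Let \(x\) be real with \(|x-m|\le X_m\). Then
\[
\bigl|\log|G(x+i)|-H_m\bigr|\le CX_m^{3/2},\qquad\sum_n\frac1{1+(x-t_n)^2}\le CX_m^{4/3}.
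\]
Moreover, \(|t_n-x|<1\) implies \(|n-m|\le16X_m^{4/3}\).
\end{lemma}

\begin{proof}
Translate so that \(m=0\). Write \(X=X_0\), \(\varrho=16X^{4/3}\) and \(h(u)=\frac12\log(1+u^2)\). Then
\[
\log|G(x+i)|-H_0=O(1)+\sum_n\bigl[h(n+\xi_n-x)-h(n-x)-\xi_nh'(n)\bigr].
\]
For \(|n|>\varrho\) we have \(|\xi_n|+|x|\le2X(1+|n|)^{1/4}\le|n|/2\). Thus \(|t_n-x|\ge|n|/2\), which proves the last two claims. For these \(n\), Taylor's formula bounds the bracket by \(CX^2|n|^{-3/2}\), and the sum is at most \(CX^{4/3}\). For \(|n|\le\varrho\) we have \(|\xi_n|\le C\varrho\), and these terms contribute at most \(C\varrho\log\varrho+CX\varrho^{1/4}\le CX^{3/2}\).
\end{proof}

For \(|j|\le N\), let \(Y_j\) be the Euclidean norm of the \(j\)-th column of \(\bR\). By \eqref{eq:entry},
\begin{equation}\label{eq:YZ}
Y_j\le S_jZ_j,\qquad Z_j^2\coloneqq\sum_{|k|\le N}\frac{|G(k+i)|^2}{|G(t_j+i)|^2\,(1+(k-t_j)^2)} .
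\end{equation}
We have \(|t_j-j|\le X_j\) and \(1+(k-j)^2\le2X_j^2(1+(k-t_j)^2)\). So Lemma~\ref{lem:local}, \eqref{eq:mom} and Minkowski's inequality show that every positive moment of \(Z_j\) is bounded uniformly in \(j\) and \(N\). Large columns must therefore come from \(S_j\), that is, from the cluster
\[
\mathcal C_j\coloneqq\{n\ne j:|t_n-t_j|<1\},\qquad\nu_j\coloneqq\#\mathcal C_j .
\]

\begin{lemma}\label{lem:cluster}
As \(\lambda\to\infty\), \(\log\E[e^{\lambda\nu_j}]\le(\kappa+o(1))\lambda^{3/2}\), uniformly in \(N\) and \(|j|\le N\).
\end{lemma}

\begin{proof}
Any \(r\) distinct integers satisfy \(\sum(n-x)^2\ge(r^3-r)/12\) for every real \(x\). For \(n\in\mathcal C_j\) we have \(|\xi_n-(t_j-n)|<1\). So \(\nu_j\ge r\) implies that some set of \(r\) indices in \(\mathcal C_j\) has
\[
\sum\xi_n^2\ge r^3/12-Cr^2 .
\]
Outside the event \(X_j>r^2\), which has probability at most \(Ce^{-cr^4}\), these indices lie within \(16r^{8/3}\) of \(j\). This leaves \(e^{O(r\log r)}\) possible sets. For a fixed set, \(\sum\xi_n^2\) is stochastically dominated by \(v\chi_r^2\). Chernoff's bound gives \(\PP(v\chi_r^2\ge x)\le r^{r/2}e^{-(1-1/r)x/(2v)}\). Altogether,
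\[
\PP(\nu_j\ge r)\le\exp\bigl(-r^3/(24v)+Cr^2\bigr).
\]
Multiplying by \(e^{\lambda r}\) and summing over \(r\) proves the lemma.
\end{proof}

\begin{theorem}\label{thm:ar}
For the clock \eqref{eq:ar} with fixed \(\sigma_\xi>0\) and \(0\le\varphi<1\), as \(\eps\to0\),
\[
\cE(\eps)=\eps\,\exp\Bigl(\bigl(\kappa+o(1)\bigr)\bigl(\log\log\tfrac1\eps\bigr)^{3/2}\Bigr),\qquad
\kappa=\frac{4\sqrt2}{3}\,\sigma_\xi\sqrt{\frac{1+\varphi}{1-\varphi}} .
\]
In particular, the noiseless samples and the instants determine the signal almost surely, but the clock is not mean-square stable.
\end{theorem}

\begin{proof}
Let \(\eps\) be small and put \(\lambda=\log\log(1/\eps)\).

\emph{Upper bound.} Let \(a=1-e^{-\lambda}\), so that \(\eps^a=e\,\eps\). The function \(x\mapsto\eps^2x/(1+\eps^2x)\) is concave, and the \(Y_j^2\) are the diagonal entries of \(\bR^t\bR\). Jensen's inequality gives
\[
Me_N(\eps)\le\sum_j\frac{\eps^2Y_j^2}{1+\eps^2Y_j^2}\le\sum_j\min\{1,(\eps Y_j)^a\}.
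\]
The expected number of indices \(|j|\le N\) with \(|t_j|>N\) is at most \(C\). By Lemma~\ref{lem:limit}, it is enough to prove, uniformly in \(j\) and \(N\), that
\begin{equation}\label{eq:goal}
\E\bigl[Y_j^a\,\mathbf 1_{\{|t_j|\le N\}}\bigr]\le\exp\bigl((\kappa+o(1))\lambda^{3/2}\bigr).
\end{equation}

We drop the index \(j\) from \(X,Z,\mathcal C,\nu\). Since \(\frac12\log(1+u^{-2})\le\log_+(1/|u|)+1/(1+u^2)\), Lemma~\ref{lem:local} and \eqref{eq:YZ} give
\[
Y_j\le e^{CX^{4/3}}Z\prod_{n\in\mathcal C}|t_n-t_j|^{-1}.
\]
If \(|t_j|\le N\), then \(\mathcal C\subset[-N,N]\). Condition on \(\mathcal C\) and on all \(\xi_n\) with \(n\notin\mathcal C\). The vector \((t_n-t_j)_{n\in\mathcal C}\) then ranges over the cube \((-1,1)^\nu\), with density proportional to the Gaussian one. On this cube, \(X\) varies by a factor of at most \(3\), and \(Z\) by a factor of at most \(C^\nu\).

The AR(1) precision matrix is tridiagonal with bounded entries. By Lemma~\ref{lem:local}, \(|\xi_n|\le CX^{4/3}\) on \(\mathcal C\) and its neighbors. So the partial derivatives of the log-density are bounded on the cube by some \(\Gamma\) with \(1\le\Gamma\le CX^{4/3}\). Every point of the cube lies in a subcube of side \(1/\Gamma\), on which the density varies by a factor of at most \(e^\nu\). Hence the conditional density is at most \((e\Gamma)^\nu\).

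Finally, \(\int_{-1}^1|u|^{-a}du=2e^\lambda\) and \(\nu\le CX^{4/3}\). Integrating over the cube and then removing the conditioning, we get
\[
\E\bigl[Y_j^a\,\mathbf 1_{\{|t_j|\le N\}}\bigr]\le\E\bigl[e^{\lambda\nu}\,e^{CX^{3/2}}(1+Z)\bigr].
\]
The factor \(e^{CX^{3/2}}(1+Z)\) has bounded moments of all orders. For fixed \(\eta>0\), H\"older's inequality with exponent \(1+\eta\) and Lemma~\ref{lem:cluster} bound the right side by \(C_\eta\exp((\kappa\sqrt{1+\eta}+o(1))\lambda^{3/2})\). Since \(\eta\) is arbitrary, \eqref{eq:goal} follows.

\emph{Lower bound.} Let \(r=\lceil\sqrt{2v\lambda}\,\rceil\) and \(\mathbf Q=(\mathbf I+\eps^{-2}(\bA^{(N)})^t\bA^{(N)})^{-1}\). We bound \(\E[Q_{jj}]\) from below, uniformly in \(N\) and \(|j|\le N-r\). Translate the indices so that \(j=0\). Let \(\mathcal A\) be the event
\[
\tfrac13\le t_0\le\tfrac23,\qquad0<t_n-t_0<\tfrac13\ \text{ for }0<|n|\le r,\qquad\prod_{0<|n|\le r}(t_n-t_0)\le\eps .
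\]
On \(\mathcal A\) we have \(\xi_n=-n+O(1)\) for \(|n|\le r\). The quadratic form in the density of this block is then
\[
\frac{\xi_{-r}^2}{\sigma_\xi^2}+\sum_{n=-r}^{r-1}\frac{(\xi_{n+1}-\varphi\xi_n)^2}{\sigma_\xi^2(1-\varphi^2)}=\frac{2r^3}{3v}+O(r^2).
\]
A product of \(2r\) independent uniform variables on \((0,1)\) is at most \(\eps\) with probability at least \(\eps(\log\frac1\eps)^{2r-1}/(2r-1)!\). Therefore
\begin{equation}\label{eq:PA}
\PP(\mathcal A)\ge\eps\exp\Bigl((2r-1)\lambda-\frac{r^3}{3v}-Cr^2\Bigr)\ge\eps\exp\bigl(\kappa\lambda^{3/2}-C\lambda\bigr).
\end{equation}

By Cauchy--Schwarz, \(Q_{00}\ge f_0^2/(\mathbf f^t\mathbf Q^{-1}\mathbf f)\) for every nonzero vector \(\mathbf f\). Take for \(\mathbf f\) the column of \(\bR\) with index \(0\). On \(\mathcal A\) we have \(S_0\ge1/\eps\), so \eqref{eq:entry} and \eqref{eq:YZ} give
\begin{equation}\label{eq:Q}
Q_{00}\ge\frac{R_{00}^2}{Y_0^2+\eps^{-2}}\ge\frac{W^2}{Z_0^2+1},\qquad
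W\coloneqq\frac{|G(i)|\prod_{n\ne0}(1+t_n^{-2})^{-1/2}}{|G(t_0+i)|\,|i-t_0|}.
\end{equation}

Condition on any value of \((\xi_{-r},\dots,\xi_r)\) in \(\mathcal A\). Within the window, the conditional mean of \(\xi_{\pm(r+k)}\) is \(\varphi^k\xi_{\pm r}\). The whole mean sequence thus has supremum norm at most \(r+1\) and \(\ell^2\) norm at most \(Cr^{3/2}\). The conditional covariance is still at most \(v\mathbf I\). So \eqref{eq:mom} holds conditionally with the bound \(\exp(C_br^{3/2})\). By Lemma~\ref{lem:local}, the conditional expectation of \(Z_0^2\) is at most \(e^{Cr^{3/2}}\), and that of \(\bigl|\log|G(i)/G(t_0+i)|\bigr|\) is at most \(Cr^{3/2}\).

It remains to control the product in \(W\). For \(|n|\le r\) we have \(t_n\ge1/3\). For \(|n|>r\), either \(t_n=n\), or \(t_n\) is conditionally Gaussian, with mean within \(r+1\) of \(n\) and variance between \(\sigma_\xi^2(1-\varphi^2)\) and \(\sigma_\xi^2\). In all cases the conditional expectation of \(\log(1+t_n^{-2})\) is at most \(C/(1+(|n|-r-1)_+^2)\). The sum over \(n\) is at most \(Cr\).

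Markov's inequality and \eqref{eq:Q} now show that \(Q_{00}\ge e^{-Cr^{3/2}}\) with conditional probability at least \(1/2\). With \eqref{eq:PA}, this gives \(\E[Q_{00}]\ge\eps\exp(\kappa\lambda^{3/2}-C\lambda)\). We average over \(|j|\le N-r\) and apply Lemma~\ref{lem:limit} to obtain the lower bound.

For the last assertion, the noiseless error is at most \(\cE(\eps)\) for every \(\eps\), so it vanishes, whereas \(\cE(\eps)/\eps^2\to\infty\).
\end{proof}

\begin{remark}
Theorem~\ref{thm:ar} is asymptotic. For small jitter its regime begins at an extremely high SNR, because Theorem~\ref{thm:38}(i) gives
\[
\cE(\eps)\le C\eps^2+2\exp\bigl(-9/(128\sigma_\xi^2)\bigr)
\]
for all \(\eps\) and \(\varphi\). When \(\sigma_\xi=0.01\), the second term is below \(10^{-300}\). The simulations in \cite{GE} show conditioning that improves with \(\varphi\). At fixed \(\sigma_\xi\), Theorem~\ref{thm:ar} shows that the errors of two such clocks are eventually ordered the other way.
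\end{remark}

\section{Conclusions and future work}

At the Nyquist rate, the jitter amplitude that guarantees stability depends on what is random. For worst-case signals and noise it is Kadec's \(1/4\). For the flat Gaussian signal in white noise, with an arbitrary stationary clock, it is \(3/8\). Above this value, the worst error for separated instants has order \(\eps^{1/(4D-1)}\). The Gaussian AR(1) clock is not mean-square stable: its error is \(\eps^{1+o(1)}\), with a correction governed by the product of the jitter variance and the correlation length.

We have not determined the best constant in Theorem~\ref{thm:38}(i). It is also open which mixing rates restore mean-square stability for bounds between \(3/8\) and \(1/2\). Finally, all our results assume that the instants are known, and it would be useful to quantify the effect of estimating them.

\end{document}
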